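# Private Sum Computation: A Short Proof of the Capacity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must recover, without error, the sum of $L\geq 2$ independent uniform $n$-bit sequences from one public message per user. Together with up to $T\leq L-2$ colluding users, it may learn at most $n\delta$ bits beyond the sum and the colluders' data. Chou, Kliewer, and Yener determined the optimal communication rates, global randomness rate, and local randomness sum rate for this problem. Under a leakage symmetry condition, they also determined the optimal individual rates of local randomness. We give a short proof of their capacity theorem, in which one chain-rule identity yields every randomness bound and the privacy of the optimal protocol. The same identity shows, with no symmetry assumption, that a protocol minimizing both the global randomness rate and the local randomness sum rate must generate its local randomness by ramp secret sharing.

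## I. Introduction

In secure summation, users hide their inputs with correlated keys so that a fusion center learns only the sum. Chou, Kliewer, and Yener [1] asked how much randomness is saved when a leakage of rate $\delta=\alpha(L-1)$ is tolerated. Their capacity theorem [1, Th. 3] states that, for independent uniform inputs and exact recovery, the optimal communication rate is $1$ per user, the optimal global randomness rate is $(1-\alpha)(L-1)$, and the optimal local randomness sum rate is $(1-\alpha)L$. Under leakage symmetry, the optimal local randomness rate of each user is $1-\alpha$.

Our first contribution is a simpler proof of this theorem. Exact recovery forces each encoder to be injective once its key is fixed, which already gives the communication bound. Injectivity and the chain rule then give an exact expression for the information that a set of keys reveals about the inputs, given the messages. We use this identity in three ways:

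- for $L-1$ users, it gives the global rate and sum-rate bounds;
- for one user, it gives the individual rate bound under leakage symmetry;
- for the masking protocol, it gives the exact leakage.

Our second contribution is an equally short proof that optimal keys are the shares of a ramp secret sharing scheme [1, Th. 4]. It needs only optimality of the global rate and of the local sum rate, and it dispenses with the symmetry assumed in [1].

*Related work:* The only earlier proof for $\delta>0$ that we know is that of [1]. There, each of the four rate bounds has its own chain of inequalities, privacy is verified by a further computation, and the converse and secret sharing results together use six lemmas. The case $\delta=0$ with equal rates is due to Zhao and Sun [2, Th. 1], whose converse uses three lemmas. The present proof uses one lemma and no result of either paper.

Several ingredients are not new. Bounding equivocation by key entropy goes back to Shannon [3], and Hu and Ulukus [4, App. B] use this bound for individual keys in zero-leakage aggregation. Injectivity is a pointwise form of [2, Lemma 1], and a related fact for three-party protocols is [5, Lemma 3]. From [1] we take the protocol, which time-shares the zero-sum masking of [2] with uncoded transmission. We also take the averaging over an omitted user, the telescoping of the symmetry condition, and the matching of upper and lower bounds on key entropies in Section VII.

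Our identity is closest to [1, Lemma 2], which expresses the leakage through the equivocation given the colluders' inputs and keys. The simplifying step is to remove those inputs by injectivity. What remains is bounded directly by the entropy of the keys, so no estimate of the entropy of the messages is needed.

Section II recalls the model and Section III states the results. Sections IV and V prove the converse bounds, Section VI proves achievability, and Section VII treats secret sharing. Section VIII concludes.

## II. Problem Statement

Notation: We write $[a]\triangleq\{1,\dots,a\}$, with $[0]\triangleq\emptyset$, and $Y_{\mathcal T}\triangleq(Y_l)_{l\in\mathcal T}$. Entropies are in bits. The model is that of [1], with $L\geq2$ users.

**Definition 1.** A *private-sum computation protocol* with block length $n$ and rates $(R_l^{(X)})_{l\in[L]}$, $R^{(U)}$, $(R_l^{(K)})_{l\in[L]}$ is specified as follows.

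- The inputs $S_1,\dots,S_L$ are independent and uniform over $\mathbb F_2^n$.
- The global randomness $U$ consists of $nR^{(U)}$ uniform bits and is independent of the inputs.
- The local randomness, or *key*, of User $l$ is a string $K_l\triangleq e_l(U)$ of $nR_l^{(K)}$ bits.
- The message of User $l$ is a string $X_l\triangleq e_l^{(X)}(K_l,S_l)$ of $nR_l^{(X)}$ bits.
- The fusion center applies a decoder $d$ to the $L$ messages.

We abbreviate $S\triangleq S_{[L]}$, $X\triangleq X_{[L]}$, and $\Sigma\triangleq\sum_{l\in[L]}S_l$. The *leakage* to a set $\mathcal T\subseteq[L]$ of colluding users is
$$\mathbb L(\mathcal T)\triangleq I(S;X\mid\Sigma,S_{\mathcal T},K_{\mathcal T}).$$

**Definition 2.** For $\delta\geq0$ and $T\in\{0,\dots,L-2\}$, a protocol is *$(\delta,T)$-private* if
$$d(X)=\Sigma, \tag{1}$$
$$\mathbb L(\mathcal T)\leq n\delta\quad\text{whenever }|\mathcal T|\leq T. \tag{2}$$

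**Definition 3.** The optimal rates $R^{(X)}_{l,\star}$, $R^{(K)}_{l,\star}$, $R^{(K)}_{\Sigma,\star}$, and $R^{(U)}_\star$ are the respective infima of $R_l^{(X)}$, $R_l^{(K)}$, $\sum_l R_l^{(K)}$, and $R^{(U)}$ over all $(\delta,T)$-private protocols of all block lengths.

## III. Main Results

Theorems 1–4 correspond to the theorems with the same numbers in [1].

### A. Preliminaries

The leakage never exceeds $H(S\mid\Sigma)=n(L-1)$. Without loss of generality, we therefore fix $\delta=\alpha(L-1)$ with $\alpha\in[0,1]$, as well as $T\in\{0,\dots,L-2\}$. Since the sum and any $L-1$ inputs determine $S$,
$$\mathbb L(\mathcal T)=0\quad\text{if }|\mathcal T|=L-1. \tag{3}$$

A protocol has *leakage symmetry* [1, Eq. (7)] if there is $\Delta\in\mathbb R$ such that
$$\mathbb L(\mathcal T)-\mathbb L(\mathcal T\cup\{j\})=\Delta\quad\text{for all }\mathcal T\subseteq[L-2],\ j\in[L]\setminus\mathcal T. \tag{4}$$
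One may instead require (4) for all $\mathcal T$ with $|\mathcal T|\leq L-2$. Our proofs cover both readings, because the converse uses the weaker one and the protocol satisfies the stronger one.

### B. Converse results

**Theorem 1 (Converse).** Every $(\delta,T)$-private protocol satisfies
$$R_l^{(X)}\geq1\quad\text{for all }l\in[L], \tag{5}$$
$$\textstyle\sum_{l\in[L]}R_l^{(K)}\geq(1-\alpha)L, \tag{6}$$
$$R^{(U)}\geq(1-\alpha)(L-1). \tag{7}$$

*Proof.* See Section IV.

**Theorem 2 (Converse under symmetry).** Every $(\delta,T)$-private protocol with leakage symmetry satisfies, in addition to (5)–(7),
$$R_l^{(K)}\geq1-\alpha\quad\text{for all }l\in[L]. \tag{8}$$

*Proof.* See Section V.

### C. Capacity results

**Theorem 3 (Capacity).** For every $\alpha\in[0,1]$ and $l\in[L]$,
$$R^{(X)}_{l,\star}=1,\qquad R^{(K)}_{\Sigma,\star}=(1-\alpha)L,\qquad R^{(U)}_\star=(1-\alpha)(L-1).$$
When leakage symmetry is required, these values are unchanged and $R^{(K)}_{l,\star}=1-\alpha$. If $\alpha$ is rational, a single $(\delta,T)$-private protocol with leakage symmetry attains all these values.

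*Proof.* See Section VI.

### D. Connection between secret sharing and private summation

We need ramp schemes [6], [7] for only one choice of parameters.

**Definition 4.** The strings $K_1,\dots,K_L$ are the shares of an *$(L-1,L-1,L)$ ramp secret sharing scheme* with secret $U$ if each has $H(U)/(L-1)$ bits and
$$I(U;K_{\mathcal T})=\frac{\min\{|\mathcal T|,L-1\}}{L-1}\,H(U)\quad\text{for all }\mathcal T\subseteq[L]. \tag{9}$$

This is the information profile in [1, Eq. (14)]. The share size is optimal, since any $L-1$ shares determine $U$ and so must have at least $H(U)$ bits in total.

**Theorem 4 (Necessary condition).** Suppose that a $(\delta,T)$-private protocol, with or without leakage symmetry, satisfies $\sum_lR_l^{(K)}=R^{(K)}_{\Sigma,\star}$ and $R^{(U)}=R^{(U)}_\star$. Then its keys are the shares of an $(L-1,L-1,L)$ ramp secret sharing scheme with secret $U$.

*Proof.* See Section VII.

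## IV. Proof of Theorem 1

### A. The leakage identity

**Lemma 1.** Any protocol satisfying (1) has the following properties.

(i) For every value $k$ taken by $K_l$, the map $e_l^{(X)}(k,\cdot)$ is injective.

(ii) For every $\mathcal T\subsetneq[L]$,
$$I(S;K_{\mathcal T}\mid X)=n|\mathcal T|+\mathbb L(\mathcal T)-\mathbb L(\emptyset). \tag{10}$$

*Proof.* Every value of $(S,U)$ has positive probability, so (1) holds for each of them. Fix a value of $U$ for which $K_l=k$, and set all inputs other than $S_l$ to zero. The other messages are then fixed, and the decoder recovers $S_l$ from $X_l$. This proves (i).

For (ii), we have
$$
\begin{aligned}
I(S;K_{\mathcal T}\mid X)
&\overset{(a)}{=}I(S;S_{\mathcal T},K_{\mathcal T}\mid X,\Sigma)\\
&\overset{(b)}{=}I(S;S_{\mathcal T},K_{\mathcal T}\mid\Sigma)+\mathbb L(\mathcal T)-\mathbb L(\emptyset)\\
&\overset{(c)}{=}n|\mathcal T|+\mathbb L(\mathcal T)-\mathbb L(\emptyset),
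\end{aligned}
$$
where

- (a) holds because $X$ determines $\Sigma$ by (1), and $(X,K_{\mathcal T})$ determines $S_{\mathcal T}$ by (i);
- (b) follows by expanding $I(S;X,S_{\mathcal T},K_{\mathcal T}\mid\Sigma)$ with the chain rule, once with $X$ first and once with $X$ last;
- (c) holds because $K_{\mathcal T}$ is independent of $S$, so the first term equals $H(S_{\mathcal T}\mid\Sigma)$, and $\Sigma$ is independent of $S_{\mathcal T}$, since it contains a uniform summand from outside $\mathcal T$. ∎

### B. Communication rate: Proof of (5)

By Lemma 1(i), $X_l$ takes at least $2^n$ values. Hence $R_l^{(X)}\geq1$.

### C. Randomness rates: Proof of (6) and (7)

Let $|\mathcal T|=L-1$. By (10), (3), and the privacy constraint (2) for the empty set,
$$H(K_{\mathcal T})\geq I(S;K_{\mathcal T}\mid X)=n(L-1)-\mathbb L(\emptyset)\geq n(1-\alpha)(L-1). \tag{11}$$
Since $K_{\mathcal T}$ is a function of $U$, this gives (7). It also gives $\sum_{l\in\mathcal T}R_l^{(K)}\geq(1-\alpha)(L-1)$. Each user lies in $L-1$ of the $L$ possible sets $\mathcal T$, so summing over these sets and dividing by $L-1$ gives (6). ∎

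## V. Proof of Theorem 2

Summing (4) along the chain $\emptyset\subset[1]\subset\dots\subset[L-1]$ and using (3) gives $\mathbb L(\emptyset)=(L-1)\Delta$. Hence $\Delta\leq n\alpha$ by (2). Then (10) with $\mathcal T=\{l\}$, together with (4) for the empty set, yields
$$nR_l^{(K)}\geq I(S;K_l\mid X)=n-\Delta\geq n(1-\alpha).\qquad∎$$

**Remark 1.** Without symmetry, (10) and $\mathbb L(\{l\})\geq0$ still give $R_l^{(K)}\geq1-\delta$. Thus (8) holds for every $(0,T)$-private protocol.

## VI. Proof of Theorem 3

The lower bounds are Theorems 1 and 2. To match them, fix $n$ and let $m\triangleq\lceil(1-\alpha)n\rceil$. Let $U\triangleq(K_1,\dots,K_{L-1})$ consist of independent uniform $m$-bit strings, and set
$$K_L\triangleq\sum_{l\in[L-1]}K_l,\qquad X_l\triangleq S_l+(K_l,0^{n-m}),\quad l\in[L].$$
The keys sum to zero, so the decoder $d(X)\triangleq\sum_lX_l$ satisfies (1). Any $L-1$ keys are in bijection with $U$, and hence are independent and uniform.

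The keys are a function of $(S,X)$. They are also independent of $X$, because $X$ is uniform given any value of $U$. For $\mathcal T\subsetneq[L]$, we therefore have $I(S;K_{\mathcal T}\mid X)=H(K_{\mathcal T})=m|\mathcal T|$, and (10) becomes
$$\mathbb L(\emptyset)-\mathbb L(\mathcal T)=(n-m)|\mathcal T|. \tag{12}$$
This is leakage symmetry with $\Delta=n-m$. Taking $|\mathcal T|=L-1$ and using (3) gives $\mathbb L(\emptyset)=(n-m)(L-1)\leq n\delta$. By (12), every $\mathcal T\subsetneq[L]$ has $\mathbb L(\mathcal T)\leq\mathbb L(\emptyset)$, so (2) holds.

The rates are
$$R_l^{(X)}=1,\qquad R_l^{(K)}=\frac mn,\qquad R^{(U)}=(L-1)\frac mn.$$
If $\alpha$ is rational, choosing $n$ with $\alpha n$ an integer gives $m/n=1-\alpha$, and all the bounds are attained. For any $\alpha$, we have $m/n\to1-\alpha$ as $n\to\infty$, which gives the infima. ∎

## VII. Proof of Theorem 4

Let $m\triangleq n(1-\alpha)$. By Theorem 3, the hypotheses say that the keys have $mL$ bits in total and that $H(U)=m(L-1)$. By (11), any $L-1$ keys have at least $m(L-1)$ bits in total, so the remaining key has at most $m$ bits. Hence every key has exactly $m$ bits.

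Given $\mathcal T\subsetneq[L]$, choose $\mathcal A\supseteq\mathcal T$ with $|\mathcal A|=L-1$. Subadditivity of entropy and (11) give
$$m|\mathcal T|\geq H(K_{\mathcal T})\geq H(K_{\mathcal A})-m|\mathcal A\setminus\mathcal T|\geq m|\mathcal T|.$$
Since the keys are functions of $U$, we obtain $I(U;K_{\mathcal T})=H(K_{\mathcal T})=m|\mathcal T|$, which is (9) for $\mathcal T\subsetneq[L]$. In particular, any $L-1$ keys determine $U$, so (9) also holds for $\mathcal T=[L]$. ∎

## VIII. Concluding Remarks

For uniform inputs and exact recovery, the capacity theorem of [1] follows from injectivity of the encoders and the identity (10). The converse invokes the privacy constraint only for the empty set of colluders, which explains why the optimal rates do not depend on $T$. Leakage symmetry enters the converse only through the individual bound (8), and it is not needed for the connection with secret sharing.
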